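# ON THE ENVELOPE OF GENERALIZED CLOSED TESTING PROCEDURES UNDER INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

The generalized closure principle of Guo and Rao controls the $k$-FWER, the probability of $k$ or more false rejections, through local tests that compare ordered $p$-values with an array of critical values. The array must be fixed in advance. In this article, we ask what happens if it is chosen after seeing the data, assuming that the null $p$-values are independent. We first show that the union of the rejections made by all level $\alpha$ arrays is a single generalized Hommel procedure, whose critical values are unadjusted Beta quantiles. The sizes of its local tests tend to one. Nevertheless, for fixed $k$, the supremum of its $k$-FWER over all numbers of hypotheses is $\alpha+(k+o(1))\alpha^{1+1/(k+1)}$ as $\alpha\to0$. We also obtain its exact error rate under the uniform global null, and the limit of that rate at any fixed level. Finally, we allow arbitrary symmetric monotone local tests. The worst error rate is then of order $\alpha\log^{k-1}(1/\alpha)$, and of order $\alpha$ if the tests ignore their $k-1$ smallest $p$-values. For $k=1$ it never exceeds $2\pi^2\alpha/3$.

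**1. Introduction.** Suppose that $n$ null hypotheses are to be tested from their $p$-values, with the $k$-FWER kept below $\alpha$. Guo and Rao (2008) showed that any triangular array of critical values defining level $\alpha$ local tests gives a closed testing procedure with this property. For monotone arrays, they reduced it to a generalized Hommel procedure. When the null $p$-values are independent, their framework covers the methods of Holm (1979), Hochberg (1988), Hommel (1988) and Rom (1990), and the stepwise $k$-FWER methods of Lehmann and Romano (2005), Romano and Shaikh (2006), Guo and Romano (2007) and Sarkar (2008). It does not say which array to use.

Earlier work on such choices optimizes a specified power criterion (Lehmann et al., 2005; Rosset et al., 2018; Dubey and Huo, 2026), characterizes admissibility (Goeman et al., 2021), or improves one particular procedure (Gou et al., 2014). We ask instead what it costs to dominate all arrays at once. Equivalently, what is the error rate of an analyst who tries every valid array and reports the best result?

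For a single intersection hypothesis the cost is prohibitive. The analyst applies the test of Wilkinson (1951) to every order statistic at the full level $\alpha$, and the size tends to one. The one-sided test of Berk and Jones (1979), whose closure was studied by Mogensen and Markussen (2021), therefore uses a pointwise level tending to zero. Our main result is that, after closure, almost none of this adjustment is needed. Under independence, for fixed $k$ and small $\alpha$, it suffices to lower the pointwise level by about $k\alpha^{1+1/(k+1)}$, whatever the value of $n$. This correction is asymptotically sharp.

The closest precedent for taking such an envelope is Theorem 3.1 of Vovk et al. (2022). It identifies Simes' function as the minimum of all symmetric merging functions valid under arbitrary dependence, and concerns a single test. Our procedure is also related to adaptive Bonferroni methods (Finner and Gontscharuk, 2009; Guo, 2009) and to the min-Storey estimator of Gao and Roquain (2026), who prove false discovery rate control and near-optimal power for large $n$. Here the domination holds for every $n$ and every data set.

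Section 2 fixes notation. Section 3 identifies the envelope and computes its error rate, and Section 4 bounds that rate. Section 5 treats general monotone local tests, and Section 6 discusses limitations.

**2. Basic Setting.** Fix $k\ge1$, $n\ge k$ and $\alpha\in(0,1)$. Let $P_{(1)}\le\cdots\le P_{(n)}$ be the ordered $p$-values, with ties broken by index, and let $H_{(1)},\ldots,H_{(n)}$ be the corresponding hypotheses. We assume throughout that

(A) the $p$-values of the true hypotheses are independent and satisfy $P\{P_i\le u\}\le u$ for all $u\in(0,1)$.

Nothing is assumed about the other $p$-values. The letters $C$ and $c$ denote positive constants depending only on $k$.

Let $U_{1:m}\le\cdots\le U_{m:m}$ be the order statistics of $m$ independent uniform variables. Let $B_{l,m}$ be the distribution function of $U_{l:m}$, and put $b_{l,m}=B_{l,m}^{-1}(\alpha)$. Adding one observation to the sample shows that

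$$(2.1)\qquad b_{l,m+1}<b_{l,m}<b_{l+1,m+1}.$$

We write $\Gamma_i=Z_1+\cdots+Z_i$, where the $Z_i$ are independent standard exponential variables.

A *monotone family* is a sequence $\phi=(\phi_m)_{m\ge k}$, where $\phi_m$ is a nonincreasing Borel $\{0,1\}$-valued function of an ordered vector $p_1\le\cdots\le p_m$. It has *level* $\alpha$ if $E\phi_m(U_{1:m},\ldots,U_{m:m})\le\alpha$ for all $m$. Its *closure* rejects $H_i$ if $\phi_{|I|}$ rejects the $p$-values of every set $I\ni i$ in which $P_i$ has rank at least $k$. In particular, $H_{(1)},\ldots,H_{(k-1)}$ are always rejected. The closure of a level $\alpha$ family controls the $k$-FWER at $\alpha$ (Guo and Rao, 2008, Theorem 3.1).

We consider three classes $\mathcal O\subset\mathcal T\subset\mathcal S$. The class $\mathcal S$ contains all monotone families, and $\mathcal T$ those that do not depend on $p_1,\ldots,p_{k-1}$. The class $\mathcal O$ is that of Guo and Rao:

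$$(2.2)\qquad \phi_m(p)=1\iff p_l\le\alpha_{l,m}\ \text{ for some } l\in\{k,\ldots,m\},$$

where $0\le\alpha_{k,m}\le\cdots\le\alpha_{m,m}$.

DEFINITION 2.1. *The envelope of a class $\mathcal C$ rejects $H_i$ if the closure of some level $\alpha$ family in $\mathcal C$ rejects it. We denote by $\Lambda_{\mathcal C}(\alpha)$ the supremum of its $k$-FWER over all $n$ and all distributions satisfying (A).*

Let $U^{[m]}$ consist of the $k$ smallest and the $m-k$ largest of $U_{1:n},\ldots,U_{n:n}$, and define

$$\Psi_n(\phi)=P\{\phi_m(U^{[m]})=1\text{ for all }m=k,\ldots,n\}.$$

The first part of the next lemma is the familiar shortcut for symmetric monotone tests; see Dobriban (2020) for $k=1$.

LEMMA 2.1. *Let $\phi$ be a monotone family, of any level.*

*(i) For $r\ge k$, its closure rejects $H_{(r)}$ if and only if, for each $m=k,\ldots,n$, the test $\phi_m$ rejects the $p$-values with ranks in*

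$$J_{m,r}=\{s-k+1,\ldots,s\}\cup\{n-m+k+1,\ldots,n\},\qquad s=\min(r,n-m+k).$$

*(ii) If $n_0\ge k$ hypotheses are true, the $k$-FWER is at most $\Psi_{n_0}(\phi)$. Equality holds if $n_0=n$ and the $p$-values are uniform.*

PROOF. (i) The set $J_{m,r}$ contains $r$ in position $k$ or later. Any other such set $i_1<\cdots<i_m$ has $i_k\le r$ and $i_l\le n-m+l$ for all $l$. It therefore lies coordinatewise below $J_{m,r}$, and monotonicity applies.

(ii) If $k$ true hypotheses are rejected, one of them has rank $r\ge k$ among the true ones. It is still rejected when the closure is applied to the true hypotheses alone. In that problem, (i) shows that every $J_{m,r}$, and hence every $J_{m,k}$, is rejected. This event is decreasing in the null $p$-values, so by (A) its probability is at most $\Psi_{n_0}(\phi)$. When $n_0=n$, the event implies that $H_{(1)},\ldots,H_{(k)}$ are rejected. □

**3. The Envelope Procedure.** Each of the three envelopes has an explicit description.

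THEOREM 3.1. *The envelopes of $\mathcal O$, $\mathcal T$ and $\mathcal S$ are the closures of the families that reject $p_1\le\cdots\le p_m$ when, respectively,*

$$(3.1)\qquad p_l\le b_{l,m}\ \text{ for some } l\ge k,$$

$$(3.2)\qquad P\{U_{l:m}\le p_l\text{ for all }l\ge k\}\le\alpha,$$

$$(3.3)\qquad P\{U_{l:m}\le p_l\text{ for all }l\ge 1\}\le\alpha.$$

*For every data set, a single level $\alpha$ member of the class makes all the rejections of the envelope.*

PROOF. By Lemma 2.1(i), the rejection of $H_{(r)}$ involves one vector for each $m$, and the tests for different $m$ may be chosen separately. Hence the envelope is the closure of the pointwise maximum of the level $\alpha$ tests in the class. Since $J_{m,r}$ is nondecreasing in $r$, a member that rejects $H_{(r)}$ also rejects all earlier hypotheses. This gives the last assertion.

A level $\alpha$ test of the form (2.2) has $\alpha_{l,m}\le b_{l,m}$. Conversely, the test with critical values $0$ before position $l$, and $b_{l,m}$ from position $l$ onward, has size $\alpha$. This proves (3.1). A monotone test that rejects $p$ must reject every ordered $p'\le p$, and these vectors themselves form a monotone rejection region. This proves (3.3), and the same argument on the coordinates $l\ge k$ proves (3.2). □

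The array $b_{l,m}$ increases in $l$ and decreases in $m$. For any such array, regardless of level, the closure is the generalized Hommel procedure with the same critical values (Guo and Rao, 2008, Theorem 5.1(i)). Thus the envelope of $\mathcal O$ computes

$$\hat\jmath=\max\{m\in\{k,\ldots,n\}:P_{(n-m+l)}>b_{l,m}\text{ for }l=k,\ldots,m\}.$$

It rejects the $k-1$ most significant hypotheses and all those with $P_i\le b_{k,\hat\jmath}$, or every hypothesis if $\hat\jmath$ does not exist. We call this the *Beta procedure* with nominal level $\alpha$, and write $\Psi_n$ for $\Psi_n(\phi)$ when $\phi$ is given by (3.1).

The following lemma is our main tool. Part (i) is the classical first-passage decomposition (see Shorack and Wellner, 1986, Chapter 9). Part (ii) is obtained by summing it over the sample size.

LEMMA 3.1. *Let $0<q_0<\cdots<q_d<1$. Let $K(t)$ be the number of $N$ independent uniform points in $[0,t]$, and let $\tau$ be the first $j$ with $K(q_j)\le j$. Let $\pi(N)$ be the probability that such a $j$ exists.*

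*(i) There are numbers $\rho_j\ge0$, not depending on $N$, such that*

$$P\{\tau=j\}=\rho_j\binom Nj q_j^j(1-q_j)^{N-j}.$$

*They are determined by $\sum_{i=0}^j\rho_i\binom ji q_i^i(1-q_i)^{j-i}=1$.*

*(ii) If $P\{\mathrm{Bin}(m,q_j)\le j\}=\alpha$ for every $j$, then*

$$\pi(N)\le\frac{\alpha}{1-\alpha}\cdot\frac{m}{N-m+1},\qquad N\ge m.$$

PROOF. (i) We have $\tau=j$ exactly when $K(q_j)=j$ and $K(q_i)>i$ for all $i<j$. Given $K(q_j)=j$, the points in $[0,q_j]$ are independent and uniform. The conditional probability $\rho_j$ of the second requirement is therefore free of $N$. The recursion holds because $\tau\le j$ when $N=j$.

(ii) In Bernoulli trials with success probability $q_j$, success number $j+1$ occurs at trial $N+1$ with probability $q_j\binom Njq_j^j(1-q_j)^{N-j}$. These probabilities sum to $1$ over $N\ge0$, and to $\alpha$ over $N\ge m$. By (i),

$$\sum_{N\ge m}\pi(N)=\alpha\sum_{j=0}^d\frac{\rho_j}{q_j}=\alpha\sum_{N\ge0}\pi(N)\le\alpha m+\alpha\sum_{N\ge m}\pi(N).$$

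So $\sum_{N\ge m}\pi(N)\le\alpha m/(1-\alpha)$. The claim follows because $\pi$ is nonincreasing. □

For $m>k$, let $\rho_{j,m}$ and $\pi_m$ refer to the boundary $q_j=1-b_{m-j,m}$, $0\le j<m-k$. This boundary satisfies the hypothesis of (ii).

THEOREM 3.2. *Writing $b=b_{m-j,m}$ in each summand,*

$$(3.4)\qquad \Psi_n=\alpha+\sum_{m=k+1}^n\sum_{j=0}^{m-k-1}\rho_{j,m}\binom nj(1-b)^jb^{n-j}\Big\{B_{k,n-j}\Big(\frac{b_{k,m-1}}b\Big)-B_{k,n-j}\Big(\frac{b_{k,m}}b\Big)\Big\}.$$

*Moreover, with $w_m=B_{k,n}(b_{k,m-1})-B_{k,n}(b_{k,m})$,*

$$(3.5)\qquad \Psi_n\le\alpha+\sum_{m=k+1}^n w_m\,\pi_m(n-k).$$

PROOF. Let $A_m$ be the event that $U_{n-j:n}\le b_{m-j,m}$ for some $0\le j<m-k$. Then $A_k$ is empty, and $A_m$ increases with $m$ by (2.1). The test (3.1) rejects $U^{[m]}$ exactly when $U_{k:n}\le b_{k,m}$ or $A_m$ occurs. Consequently,

$$(3.6)\qquad \Psi_n=\alpha+\sum_{m=k+1}^nP\{b_{k,m}<U_{k:n}\le b_{k,m-1},\ A_m\}.$$

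Apply Lemma 3.1(i) to the reflected points $1-U_{i:n}$. Given $\tau=j$, the $n-j$ observations below $b_{m-j,m}$ form a uniform sample on $[0,b_{m-j,m}]$. This gives (3.4).

Given $U_{k:n}=u$, the $n-k$ larger observations form a uniform sample on $(u,1)$. The event $A_m$ is decreasing in these observations, so its conditional probability is at most $\pi_m(n-k)$. This gives (3.5). □

For any given $n$, Lemma 2.1 and (3.4) permit calibration without simulation. One chooses the nominal level so that $\max_{k\le n_0\le n}\Psi_{n_0}$ does not exceed the target. For $k=1$ and $\alpha=0.05$, the values of $\Psi_1,\ldots,\Psi_4$ are $0.0500$, $0.0592$, $0.0592$ and $0.0581$.

REMARK 3.1. No stepwise procedure can take the place of the Beta procedure, even at a much higher level $\beta<1$. Take $k=1$, and choose $m\ge2$ with $\alpha^{1/m}>\beta$. Let $P_{(1)}=b_{1,m-1}$, and let all other $p$-values equal $\alpha^{1/m}$. The Beta procedure rejects $H_{(1)}$ for every $n\ge m$. A stepup or stepdown procedure with FWER at most $\beta$ under (A) has critical values satisfying $\alpha_1\le1-(1-\beta)^{1/n}$ and $\alpha_n\le\beta$. It therefore rejects nothing for large $n$, and neither does Hommel's original procedure at level $\beta$.

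**4. Error Rate of the Beta Procedure.** We study $\Psi_n$ first uniformly in $n$, and then at a fixed level as $n$ grows.

4.1. *The Worst Case.* Our main result is the following.

THEOREM 4.1. *For fixed $k$, as $\alpha\to0$,*

$$\Lambda_{\mathcal O}(\alpha)=\sup_{n\ge k}\Psi_n=\alpha+(k+o(1))\,\alpha^{1+1/(k+1)}.$$

We need two estimates for Beta quantiles.

LEMMA 4.1. *(i) For $k<m\le n$, we have $w_m\le (C/m)\min\{1,\alpha(n/m)^k\}$.*

*(ii) If $1\le r\le k$, $s\in\{1,2\}$ and $r+s\le l\le m$, then $B_{l-r,m-r}(b_{l,m})\le C\alpha^{s/(s+k)}$.*

PROOF. (i) Put $h_m=(m-k+1)/(m-k)$. The variable $-\log(1-U_{k:m})$ is distributed as $\sum_{i=1}^kZ_i/(m-i+1)$. Replacing $m$ by $m-1$ multiplies each coefficient by at most $h_m$. Hence $1-b_{k,m-1}\ge(1-b_{k,m})^{h_m}$, and so $b_{k,m-1}\le h_mb_{k,m}$.

Let $F_m=B_{k,n}(b_{k,m})$, so that $F_n=\alpha$. Since $B_{k,n}(u)/u^k$ is nonincreasing, $F_{m-1}\le h_m^kF_m$. It follows that

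$$F_{m-1}\le\min\Big\{1,\alpha\Big(\frac{n-k+1}{m-k}\Big)^k\Big\},\qquad w_m\le(1-h_m^{-k})F_{m-1}\le\frac{kF_{m-1}}{m-k+1}.$$

Now use $m-k\ge m/(k+1)$.

(ii) Let $X=U_{l-r:m-r}$ and $b=b_{l,m}$. The density of $U_{l:m}$ is $x^r/EX^r$ times that of $X$. Thus $E[X^r;X\le b]=\alpha EX^r$.

Multiply $X$ by independent Gamma$(m-r+1)$ and Beta$(s,l-r-s)$ variables, omitting the latter if $l-r=s$. The product $Y$ has the Gamma$(s)$ distribution, and by independence $E[Y^r;X\le b]=\alpha EY^r\le C\alpha$. For $0<t\le1$,

$$P\{X\le b\}\le P\{Y\le t\}+C\alpha t^{-r}\le t^s+C\alpha t^{-k}.$$

Take $t=\alpha^{1/(s+k)}$. □

PROOF OF THEOREM 4.1. The first equality follows from Lemma 2.1(ii). Put $\theta=\alpha^{1/(k+1)}$ and $L=1+\log(1/\alpha)$, and assume $\alpha\le1/2$. Since $\Psi_k=\alpha$, we may take $n>k$. We bound the sum in (3.5), using

$$(4.1)\qquad \frac1n\sum_{t=1}^n\min\{1,\delta n/t\}\le\int_0^1\min\{1,\delta/x\}\,dx=\delta\{1+\log(1/\delta)\},\qquad 0<\delta\le1.$$

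First consider $m\le n-k$. Then $n-k-m+1\ge(n-m)/k$, and Lemma 3.1(ii) gives

$$\pi_m(n-k)\le\min\{1,C\alpha m/(n-m)\}.$$

By Lemma 4.1(i), a term with $m>n/2$ is at most $(C\alpha/n)\min\{1,\alpha n/(n-m)\}$. A term with $m\le n/2$ is at most $(C\alpha/n)\min\{1,\alpha^{1/k}n/m\}$. By (4.1), all these terms together contribute at most $C\alpha^{1+1/k}L$.

The remaining terms have $m=n-k+r>k$ with $1\le r\le k$. Here $n<2m$, so $w_m\le C\alpha/n$. The union bound gives

$$\pi_m(m-r)\le\sum_{l=k+1}^mB_{l-r,m-r}(b_{l,m}).$$

Lemma 4.1(ii) applies with $s=2$ unless $(r,l)=(k,k+1)$, in which case it applies with $s=1$. Altogether,

$$\Psi_n\le\alpha+D_n+C\alpha^{1+2/(k+2)}+C\alpha^{1+1/k}L,$$

where

$$D_n=w_nB_{1,n-k}(b_{k+1,n})\le C_0\alpha\theta/n$$

and $C_0$ depends only on $k$. The last two terms in the bound on $\Psi_n$ are $o(\alpha\theta)$ and do not involve $n$.

If $n>C_0$, then $D_n\le k\alpha\theta$. For each of the finitely many other $n$, the relation $B_{l,m}(u)\sim\binom ml u^l$ as $u\to0$ gives

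$$w_n\sim\frac{k\alpha}{n-k},\qquad D_n\sim k\alpha\theta\binom n{k+1}^{-1/(k+1)}.$$

This proves the upper bound.

For the lower bound, take $n=k+1$ in (3.6). Since $b_{k,k+1}^k\sim\alpha/(k+1)$ and $\alpha^{1/k}=o(\theta)$,

$$\Psi_{k+1}-\alpha=\int_{b_{k,k+1}}^{\alpha^{1/k}}(k+1)k\,u^{k-1}(\theta-u)\,du\sim k\alpha\theta.\qquad\square$$

Inverting the expansion shows how close one can come to a uniformly most powerful procedure for the class $\mathcal O$.

COROLLARY 4.1. *Fix $k$ and $\varepsilon>0$, and let $\alpha$ be sufficiently small. The Beta procedure with nominal level $\alpha'=\alpha-(k+\varepsilon)\alpha^{1+1/(k+1)}$ controls the $k$-FWER at $\alpha$ under (A), for every $n$. It dominates the closure of every level $\alpha'$ family in $\mathcal O$. If $k+\varepsilon$ is replaced by $k-\varepsilon$, no procedure has both properties for $n=k+1$.*

4.2. *Many Hypotheses.* In the limit, the summation in Lemma 3.1 becomes an exact identity. Let $\gamma_i$ be the upper $\alpha$-quantile of $\Gamma_i$, and put $M=\sup_{i\ge1}\Gamma_i/\gamma_i$. Let $G$ be the distribution function of $\Gamma_k$, and let $g=G^{-1}(\alpha)$.

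THEOREM 4.2. *For every $\alpha\in(0,1)$, we have $EM=1/(1-\alpha)$. For every $k$,*

$$\lim_{n\to\infty}\Psi_n=E\,G(gM)\le\alpha+\frac{\alpha g}{1-\alpha}\sup_{x>0}G'(x).$$

*For $k=1$, the limit is at most $1-(1-\alpha)^{1/(1-\alpha)}$.*

PROOF. Let $M_d=\max_{i\le d}\Gamma_i/\gamma_i$. The event $M_d>x$ says that, for some $j<d$, a Poisson process of rate $x$ has at most $j$ points in $[0,\gamma_{j+1}]$. The argument of Lemma 3.1(i) gives

$$(4.2)\qquad P\{M_d>x\}=\sum_{j<d}\rho_j\,e^{-x\gamma_{j+1}}(x\gamma_{j+1})^j/j!,$$

with $\rho_j$ free of $x$. The $j$th term integrates to $\rho_j/\gamma_{j+1}$ over $(0,\infty)$, and to $\alpha\rho_j/\gamma_{j+1}$ over $(1,\infty)$. Hence $E(M_d-1)_+=\alpha EM_d$, that is,

$$(1-\alpha)EM_d=E\min(M_d,1).$$

The law of large numbers gives $\gamma_i/i\to1$ and $M\ge1$ almost surely. Letting $d\to\infty$ proves the identity.

The variable $nU_{k:n}$ converges in total variation to $\Gamma_k$. To identify the limit, it therefore suffices to show that, given $nU_{k:n}=gx$ with $x\ne1$, the probability of the event defining $\Psi_n$ tends to $P\{M>x\}$. Since $mb_{k,m}\to g$, this is clear for $x<1$.

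Let $x>1$. For large $n$, the relevant index $m$ in (3.6) exists, and $n/m\to x$. Put $V_i=1-U_{n-i+1:n}$ and $t_i=1-b_{m-i+1,m}$. Then $A_m$ says that $V_i\ge t_i$ for some $i\le m-k$. For fixed $d$, the vector $(nV_i)_{i\le d}$ converges in conditional law to $(\Gamma_i)_{i\le d}$, and $nt_i\to x\gamma_i$. A crossing with $i\le d$ thus has limiting probability $P\{M_d>x\}$.

It remains to control $i>d$. The number $t_i$ is the upper $\alpha$-quantile of $U_{i:m}$, so Chebyshev's inequality gives

$$t_i\ge\frac{i-\sqrt{i/(1-\alpha)}}{m+1}.$$

Fix $x'\in(1,x)$. For large $d$ and $n$, we have $t_i\ge x'i/(n-k)$ whenever $d<i\le m-k$. Conditionally, $V_i$ is stochastically smaller than $U_{i:n-k}$. The binomial Chernoff bound therefore gives $P\{V_i\ge t_i\}\le e^{-\eta i}$, where $\eta>0$ depends only on $x'$. The sum over $i>d$ tends to zero as $d\to\infty$, which establishes the limit.

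The first upper bound follows from the mean value theorem, since $M\ge1$ and $E(M-1)=\alpha/(1-\alpha)$. For $k=1$, apply Jensen's inequality to $G(gM)=1-(1-\alpha)^M$. □

At $\alpha=0.05$, the limit is thus below $0.0526$ for $k=1$, and below $0.057$ for $k=2$.

REMARK 4.1. These bounds cannot be deduced from the closure principle. The event that $\Gamma_i\ge\gamma_i$ infinitely often has probability at least $\alpha$, and hence probability one by the Hewitt–Savage law. Considering the $d$ largest $p$-values, and then letting $d\to\infty$, shows that the size of the local test (3.1) tends to one as $m\to\infty$.

**5. General Monotone Local Tests.** We now let the analyst also try Fisher's combination, truncated products, and every other symmetric monotone test.

THEOREM 5.1. *For fixed $k$, the following statements hold.*

*(i) $\Lambda_{\mathcal T}(\alpha)\le C\alpha$, and $\liminf_{\alpha\to0}\Lambda_{\mathcal T}(\alpha)/\alpha\ge1+\log(k+1)$.*

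*(ii) $c\,\alpha\log^{k-1}(1/\alpha)\le\Lambda_{\mathcal S}(\alpha)\le C\alpha\{1+\log(1/\alpha)\}^{k-1}$.*

*(iii) If $k=1$, then $\Lambda_{\mathcal S}(\alpha)\le2\pi^2\alpha/3$ for every $\alpha$.*

PROOF. By Lemma 2.1 and Theorem 3.1, we must bound $\Psi_n(\phi)$ for the families (3.2) and (3.3). We use the identity of Daniels (1945),

$$(5.1)\qquad P\{U_{i:d}\ge i\mu\text{ for all }i\le d\}=1-d\mu,\qquad 0\le d\mu\le1.$$

Put $\nu=n-k+1$, and define

$$W_i=\frac{1-U_{n-i+1:n}}{1-U_{k:n}}\quad(1\le i\le\nu),\qquad R=\nu\max_{i\le\nu}\frac{W_i}i\ge1.$$

The vector $(W_i)$ is independent of $(U_{1:n},\ldots,U_{k:n})$ and is distributed as $(\Gamma_i/\Gamma_\nu)$. Since $\Gamma_\nu$ is independent of these ratios, Jensen's inequality gives $ER^k\le EM_*^k$, where $M_*=\sup_i\Gamma_i/i$. This moment is finite, because $P\{M_*>x\}\le\sum_{i\ge1}(2e^{-x/2})^i$.

Formula (4.2) also holds with $i$ in place of $\gamma_i$. In that case $\rho_j=P\{U_{i:j}\le i/(j+1)\text{ for all }i\le j\}=1/(j+1)$, by (5.1) and reflection. Integrating gives the classical value $EM_*=\sum_{j\ge0}(j+1)^{-2}=\pi^2/6$.

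The event defining $\Psi_n(\phi)$ requires a rejection at every size. We use only the random size

$$m=k-1+\lceil\nu/(2R)\rceil.$$

It satisfies $k\le m\le n$, $(m-k)R/\nu\le1/2$ and $m\ge n/(2kR)$.

Hold the observed sample fixed, and let $P'$ refer to a fresh uniform sample $U'$ of size $m$. Condition on the $k$ smallest values of $U'$, with $U'_{k:m}\le U_{k:n}$. By (5.1), with probability at least $1/2$ the analogous ratios satisfy $W'_i\ge iR/\nu\ge W_i$ for all $i\le m-k$. In that case $U'_{m-i+1:m}\le U_{n-i+1:n}$ for all these $i$. Therefore (3.3) can reject $U^{[m]}$ only if

$$(5.2)\qquad P'\{U'_{l:m}\le U_{l:n}\text{ for all }l\le k\}\le2\alpha.$$

For (3.2), the same conclusion holds with every $U_{l:n}$ replaced by $U_{k:n}$.

To prove (iii), we may assume $\alpha<1/2$. For $k=1$, condition (5.2) reads $(1-U_{1:n})^m\ge1-2\alpha$. Given $R$, its probability is

$$1-(1-2\alpha)^{n/m}\le2\alpha n/m\le4\alpha R.$$

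Taking expectations gives (iii).

For general $k$, select from the fresh sample $k$ disjoint groups of size $\lfloor m/k\rfloor\ge n/(4k^2R)$. The event in (5.2) occurs if, for each $l$, group $l$ has a point below $U_{l:n}$. Since $1-(1-u)^s\ge\frac12\min(1,su)$, condition (5.2) implies

$$(5.3)\qquad \prod_{l=1}^k\min(1,nU_{l:n})\le\delta:=2\alpha(8k^2R)^k.$$

For $\mathcal T$, the left side is replaced by $\min(1,nU_{k:n})^k$. Given $R$, the resulting event has probability at most $\delta$, because $B_{k,n}(u)\le(nu)^k$. This proves the upper bound in (i).

For $\mathcal S$, suppose $\delta<1$. Then (5.3) implies that, for some $1\le r\le k$, the vector $(nU_{1:n},\ldots,nU_{r:n})$ lies in $\{y\in[0,1]^r:\prod y_l\le\delta\}$. This vector has density at most one, and the set has volume

$$(5.4)\qquad \delta\sum_{i=0}^{r-1}\frac{\log^i(1/\delta)}{i!}.$$

Since $\delta\ge\alpha$, the conditional probability of (5.3) is at most $k\delta\{1+\log(1/\alpha)\}^{k-1}$. This bound is trivial if $\delta\ge1$. Taking expectations proves the upper bound in (ii).

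For the lower bound in (ii), take $n=k$. The probability in (3.3) is at most $k!\prod p_l$, so the envelope rejects everything when $\prod p_l\le\alpha/k!$. Now apply (5.4) with $r=k$ and $\delta=\alpha/k!$.

For the lower bound in (i), take $n=k+1$. The pair $(u,v)=(U_{k:n},U_{n:n})$ has density $(k+1)ku^{k-1}$ on $0<u<v<1$. Both required tests (3.2) reject if $u^k\le\alpha$ and $(k+1)u^kv\le\alpha$. This event has probability at least

$$\alpha\int_{\alpha^{1/k}}^1\min\{k+1,1/v\}\,dv=\alpha\{1+\log(k+1)+o(1)\}.\qquad\square$$

Theorems 4.1 and 5.1 give a role to both features of the local tests (2.2). Ignoring the $k-1$ smallest $p$-values removes the logarithmic cost of selection. Comparing each remaining order statistic with its own critical value reduces the constant factor to $1+o(1)$.

REMARK 5.1. Part (iii) covers every permutation equivariant procedure that controls the FWER at $\alpha$ under (A) and whose rejection set can only grow when $p$-values decrease. Following the usual completeness argument for closed testing, let $\phi_m(p)=1$ if the procedure rejects one of $m$ hypotheses with $p$-values $p$ when the other $n-m$ are set to zero. This monotone family has level $\alpha$, and its closure dominates the procedure. Choosing among all such procedures after seeing the data therefore gives an FWER of at most $6.58\,\alpha$, for every $n$.

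**6. Concluding Remarks.** With independent null $p$-values, fixed $k$ and a small level, there is little need to choose an array of critical values. One generalized Hommel procedure makes the rejections of all level $\alpha$ arrays, and its relative excess error vanishes with $\alpha$, uniformly in $n$.

Our error bounds use independence and make no claim under dependence. The relative correction $k\alpha^{1/(k+1)}$ decays slowly when $k$ is large, so at conventional levels the calibration should use (3.4). We have not determined which $n$ maximizes $\Psi_n$ at a fixed level. For $k=1$, Theorems 4.1 and 4.2 and the values in Section 3 suggest that $\Psi_n\le\alpha+\alpha^{3/2}$ for all $n$ and $\alpha$, but we have not proved this.
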